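\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{Online Learning of the Parity Machine\\ with Large Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
\noindent
One-pass learning of a tree parity machine with $k\ge3$ branches of $N$
Gaussian inputs is analyzed, for arbitrary students with $N^{1+o(1)}$ bits of
memory. A single student needs $N^{k-1-o(1)}$ examples. A majority vote of
polynomially many noninteracting students, all reading the same stream,
generalizes from $N^{k/2+\epsilon}$ examples. Below $N^{k/2-\epsilon}$, no
linear combination of students with total weight $\exp(N^{o(1)})$ has a
nontrivial squared error. For total weight $\exp(N^\delta)$ the exponent
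becomes $k/2-\delta(k/2-1)$. It is attained for $\delta\le k/(k+2)$, and it is
optimal among combinations whose mean square stays bounded on random labels.
The lower bounds for combinations hold for every teacher of Hermite rank $k$
with binary output and a fixed number of orthonormal hidden units. They use no
hardness assumption, although the ensemble may have room for the entire
training set. They concern the average of the students and not its sign.
\end{abstract}

An online student sees each example once and has to keep what it has learned
in a state not much larger than its weight vector. The simplest way to enlarge
this state is to train many students on the same stream and let them vote.
Urbanczik \cite{Urb} showed that in the perceptron with $N$ inputs, an ensemble
of $K\ll N$ students gains nothing, since a single student with a transformed
rule does equally well. For networks with a symmetry, such as the parity
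machine, his argument only reaches training sets of size $O(N)$, where no
student generalizes \cite{Sim}. He left open whether the equivalence persists
for the larger training sets which these networks require.

More is now known about such training sets. If the teacher first correlates
with polynomials of degree $k\ge3$, online gradient descent for one hidden unit
needs about $N^{k-1}$ examples \cite{Ben}. Smoothing the rule reduces this to
$N^{k/2}$ \cite{Dam23}, which is also the limit for polynomials of low degree
in the data \cite{Dam24}. In the related problem of tensor principal component
analysis, polynomials of degree $N^\delta$ lower the exponent to
\begin{equation}
\beta(\delta)=\frac k2-\delta\Big(\frac k2-1\Big)
\end{equation}
\cite{Bha,Kun,Wei}. Such results do not limit an ensemble, whose members may be
functions of any degree. There are also bounds for arbitrary learners with
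limited memory \cite{Raz,Sha,Dud}, see further \cite{Mem}. These charge for
the total memory, so they say nothing once the ensemble could store the data.

Here we shall show that the equivalence fails for the parity machine by a power
of $N$, and that the exponent for averages of online students is the one for
polynomials. The logarithm of the ensemble size takes the place of the degree.

The teacher has a fixed number $H$ of hidden units, whose weight vectors $B_l$
are the orthonormal columns of a matrix $B$. In a tree, the $B_l$ are
independent and uniform on the unit spheres of $H$ orthogonal copies of $\R^N$.
In a fully connected network, $B$ is a uniformly random orthonormal frame in
$\R^N$. Integrals and densities in $B$ refer to this distribution. An example
$z=(\xi,\tau)$ consists of a standard Gaussian input and a label $\tau=\pm1$
with conditional mean $\sigma(B^T\xi)$, for a fixed
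$\sigma:\R^H\to[-1,1]$. The teacher has \emph{rank} $k$ if $\sigma$ is
orthogonal, under the Gaussian measure, to all polynomials of degree less than
$k$. The tree parity machine,
$\tau=\prod_{l=1}^k\sign(B_l^T\xi_l)$, has rank $k$.

We write $P_B$ for the law of independent examples given $B$, and $P$, $\E$
when $B$ is random as well. Under the law $Q$ the labels are independent fair
coins. For one example $dP_B/dQ=1+g_B$, where $g_B(z)=\tau\sigma(B^T\xi)$.

A \emph{student with $s$ bits} has at most $2^s$ states. It starts from a fixed
$S_0$, reads $n$ examples by
\begin{equation}
S_t=f_t(S_{t-1},z_t),\qquad t=1,\dots,n,
\end{equation}
and answers a new input by $\phi(S_n,\xi)\in[-1,1]$. The maps $f_t,\phi$ are
arbitrary measurable functions. They may depend on a random seed, such as the
initial weights, which is independent of teacher and examples and is not
counted as memory. Any rule which keeps $O(N)$ weights with polylogarithmically
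many digits is a student with $N^{1+o(1)}$ bits. The $K$ members of an ensemble
read the same examples in the same order and do not interact. They are combined
by a majority vote, or by an \emph{average}
\begin{equation}
F=\sum_{i=1}^K a_i\phi_i\qquad\mbox{of total weight}\quad W=\sum_i|a_i| ,
\end{equation}
with $a_i$ not depending on the data. The weight is a proxy for the size: for
outputs $\pm1$ and equal $a_i$, a squared error below the trivial value $1$
forces $W\le2K$.

In the theorems $k\ge3$ and $0<\epsilon<1$ are fixed, $\tau$ is the label of
the new input, and $N\to\infty$.

\begin{theorem}
For the tree parity machine there is $\gamma>0$ such that every student with
$N^{1+\gamma}$ bits and $n\le N^{k-1-\epsilon}$ has $\E\phi\tau\to0$. For
$n\ge N^{k-1+\epsilon}$, some student with $O(N\log N)$ bits has vanishing
generalization error.
\end{theorem}

\begin{theorem}
For the tree parity machine let $0\le\delta\le k/(k+2)$ and
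$n\ge N^{\beta(\delta)+\epsilon}$. There is an ensemble of students with one
bit, differing only in their independent seeds, whose majority vote has
vanishing generalization error. Its size $K$ is at most $N^{C(k,\epsilon)}$ if
$\delta=0$ and at most $\exp(N^\delta)$ otherwise. An average of its members
with $W\le K$ satisfies $\E(F-\tau)^2\to1-(2/\pi)^k$ and $\E_QF^2\to0$.
\end{theorem}

\begin{theorem}
For any teacher of rank $k$ and $0\le\delta<1$ there is $\gamma>0$ with the
following property. If $n\le N^{\beta(\delta)-\epsilon}$ and $N$ is large,
every average of students with $N^{1+\gamma}$ bits each and with
$W\le\exp(N^{\delta+\gamma})$ satisfies
\begin{equation}
|\E F\tau|\le N^{-\gamma}\big(1+(\E_QF^2)^{1/2}\big). \label{main}
\end{equation}
So $\E(F-\tau)^2\ge1-o(1)$ whenever $\E_QF^2=O(1)$. For $\delta=0$ this
conclusion holds with no condition on $\E_QF^2$.
\end{theorem}

With four branches, for instance, a single student needs about $N^3$ examples
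and a polynomial ensemble about $N^2$. An analogue of Theorem 1 for tensors
observed in Gaussian noise is due to Dudeja and Hsu \cite{Dud}. In the present
model a student can memorize whole examples, each worth a bit of information
about the teacher, and we shall need a different argument.

\bigskip
We first construct the learning rules for the parity machine. Constants $C,c$
do not depend on $N$ and may change from line to line. Let $c_0=(2/\pi)^{k/2}$,
and for a batch of $m$ examples put
\begin{equation}
T=\frac1{c_0m}\sum \tau\,\xi_1\otimes\dots\otimes\xi_k .
\end{equation}
Given the teacher, $T$ has mean $\mathbf B=B_1\otimes\dots\otimes B_k$, and its
variance in every direction is at most $1/(c_0^2m)$.

The single student uses the standard power iteration, with fresh batches of
size $m\asymp N^{k-1+\epsilon}$. It keeps unit vectors $J_1,\dots,J_k$ and
replaces each $J_l$ by the normalized contraction of $T$ with the others. This
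can be accumulated online with $O(\log N)$ digits per entry. With probability
tending to one, random initial vectors have
$r=\min_l|B_l^TJ_l|\ge N^{-1/2-\epsilon/(8k)}$. The contraction has a signal of
size at least $r^{k-1}\gg m^{-1/2}$ and noise of length $O(\sqrt{N/m})$. By
Chebyshev's inequality a round therefore raises $r$ to at least
$\min(N^{\epsilon/4}r,1/2)$. Once $r\ge1/2$, another round gives $r\to1$, and a
last update of $J_1$ alone fixes the overall sign. This proves the second part
of Theorem 1.

For the ensemble we estimate $\mathbf B$ by a polynomial, related to the
unfolded and symmetrized tensors of \cite{Ric,Bha}. We may take
$n=\lceil N^{\beta(\delta)+\epsilon}\rceil$. Let $d=2$ if $\delta=0$, and
otherwise let $d$ be an even integer close to $N^\delta/\log^2N$. Put
$R=\lceil3/\epsilon\rceil$ and split the examples into $kRd+1$ batches of equal
size $m$. Let $M_j$ be the $j$-th moment of a standard normal variable. From
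$d$ batches form the matrix
\begin{equation}
G=\frac1{dM_d^k}\,\E_J\Big[(J_1J_1^T-\mathbf 1)
   \prod_{j=1}^d\langle T_j,J_1\otimes\dots\otimes J_k\rangle\Big],
\end{equation}
where the $J_l$ are independent standard Gaussian vectors. The mean of $G$ is
$B_1B_1^T$, and we claim that for large $N$
\begin{equation}
\E_{P_B}(G-B_1B_1^T)^2\preceq\eta\mathbf 1,\qquad \eta=N^{-\epsilon/2}.
\label{var}
\end{equation}

Take two copies $J,J'$ and write $J_l^TJ_l'=x_l+r_l$ with
$x_l=(B_l^TJ_l)(B_l^TJ'_l)$. In a second moment of $G$, each batch contributes
the factor
\[
(1-1/m)\prod_l x_l+\frac1{c_0^2m}\prod_l(x_l+r_l).
\]
Expand the $d$-th power and consider the terms which use the second summand
$j$ times. In each branch they contain a monomial $x^{d-b}r^b$ with $b\le j$.
Its expectation is $M_{d-b}^2\E r^b$, which vanishes for odd $b$. For even $b$,
\[
\E r^b=M_b(N-1)(N+1)\cdots(N+b-3)\le(2bN)^{b/2},\qquad
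M_{d-b}\le M_d(e/d)^{b/2}.
\]
So the expectation is at most $M_d^2\theta^b$, where $\theta=1+6\sqrt{jN}/d$.

In the first branch, split $G$ into blocks parallel and orthogonal to $B_1$.
The monomial contributes to the squared Frobenius norms of the three blocks
the nonnegative amounts
\begin{align*}
\parallel\parallel:\quad&(d-b)^2M_{d-b}^2\E r^b\le d^2M_d^2\theta^b
   &&(b\mbox{ even}),\\
\parallel\perp:\quad&M_{d-b+1}^2\E r^{b+1}\le d^2M_d^2\theta^{b+1}
   &&(b\mbox{ odd}),\\
\perp\perp:\quad&b(N+b-2)M_{d-b}^2\E r^b\le Nd^2M_d^2\theta^b
   &&(b\mbox{ even}),
\end{align*}
and zero for the other parity of $b$. The total power of $\theta$ never exceeds
$kj$. Indeed $b+1>j$ in the second line requires $j$ to be odd, and then
$b\le j-1$ in the other branches. Apart from the factor $N$ in the third line,
the terms with a given $j\ge1$ thus contribute at most
\[
\binom dj\Big(\frac{C\theta^k}m\Big)^j\le\eta_0^j,\qquad
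\eta_0=C\Big(\frac{d^2}n+\frac{N^{k/2}}{nd^{k/2-1}}\Big)
\le N^{-\epsilon+o(1)} .
\]
The bound on $d^2/n$ is where $\delta\le k/(k+2)$ is used. The term $j=0$
contributes at most $1$ to the first block and nothing to the others. The left
side of (\ref{var}) commutes with the orthogonal maps fixing $B_1$, so its
eigenvalues are $O(\eta_0)$, as claimed.

Let $\Pi_i=G_i\cdots G_1$ be a product of independent copies of $G$. By
(\ref{var}),
\[
\E|\Pi_i^TB_1|^2\le(1+\eta)^i,\qquad
\E\|\Pi_{i+1}\|_F^2\le(1+\eta)^i+\eta\,\E\|\Pi_i\|_F^2 .
\]
Since $N\eta^R\to0$, we get $\E\|\Pi_R\|_F^2\le1+o(1)$. Construct such a matrix
$\Pi^{(l)}$ for each branch from separate batches, and use the last batch to
form $\hat{\mathbf B}=(\Pi^{(1)}\otimes\dots\otimes\Pi^{(k)})T$. This tensor
has mean $\mathbf B$ and expected squared norm at most $1+o(1)$. Hence
$\E|\hat{\mathbf B}-\mathbf B|^2\to0$. Under $Q$ only the terms with $j=d$ are
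present, so $\E_QG^2\preceq\eta\mathbf 1$ and $\E_Q|\hat{\mathbf B}|^2\to0$.

It remains to turn $\hat{\mathbf B}$ into a vote, which we do by sampling
monomials as in \cite{Bru}. Each component $\hat{\mathbf B}_{i_1\dots i_k}$ is
a linear combination of products of $kRd+1$ entries of the tensors
$\tau\xi_1\otimes\dots\otimes\xi_k$, taken from distinct examples. The absolute
values of all coefficients sum to at most $N^{Cd}$. The seed of a student
selects uniform unit vectors $J_l$. It also selects a component and one of its
monomials, with probability proportional to the absolute coefficient. The bit
$S_0=\pm1$ has mean $\prod_lJ_{l,i_l}$ times the sign of the coefficient. When
an example of the monomial arrives, the bit is multiplied by a random sign
whose mean is the selected entry divided by $N^k$ and clipped to $[-1,1]$. The
output is
\begin{equation}
\phi=S_n\prod_l\sign(J_l^T\xi_l).
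\end{equation}
So each student is a random parity machine which learns only its overall sign.

Clipping occurs with probability at most $e^{-cN^2}$, which is negligible even
against $N^{Cd}$. Without it, the mean of $\phi$ over the seed is
\[
W_0^{-1}\Big\langle\hat{\mathbf B},\bigotimes_l\sqrt N\xi_l/|\xi_l|\Big\rangle
\qquad\mbox{for some } 1\le W_0\le N^{Cd}.
\]
Take $K=\lceil NW_0^2\rceil$ and $F=(c_0W_0/K)\sum_i\phi_i$. The sampling error
has mean square at most $1/N$. Thus $F-c_0\prod_lB_l^T\xi_l\to0$ in $L^2(P)$
and $F\to0$ in $L^2(Q)$, and Theorem 2 follows.

\bigskip
We now turn to the lower bounds. The idea is that a student who knows little
about the teacher at all times responds to the data like a polynomial of low
degree, with an error so small that it survives summation over the ensemble.
Most of the work goes into showing that the student does know little. We
condition on the seeds throughout.

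For two teachers let $q=\|B^TB'\|$ be the operator norm of their overlap matrix
and let $\rho=\E_Qg_Bg_{B'}$. The Hermite expansion gives $|\rho|\le q^k$. For
independent teachers $\E q^j\le(Cj/N)^{j/2}$.

We also need a bound for $r$ teachers $B^1,\dots,B^r$ with pairwise overlaps at
most $q_0$. If $|h_i|\le1$, and $h_i=\sigma$ for $j$ of the indices, then
\begin{equation}
\Big|\E_\xi\prod_{i=1}^rh_i({B^i}^T\xi)\Big|\le(Crq_0)^{kj/2}. \label{split}
\end{equation}
To see this, assume $\theta=rq_0\le1/2$. The fields can then be written as
$\sqrt{1-\theta}\,u+\sqrt\theta\,v$ with independent Gaussians, where $u$ is
standard and $v$ has covariance at most $2\cdot\mathbf 1$. The average of
$\sigma$ over $u_i$ vanishes to order $k$ in $\sqrt\theta$ by Mehler's formula.
Its $k$-th derivative grows polynomially in $v_i$, since $\sigma$ is bounded.
So this average is at most $C\theta^{k/2}e^{|v_i|^2/8}$ in modulus, and
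averaging over $v$ gives (\ref{split}).

For a probability density $\pi$ on teachers put $X_\pi(z)=\int\pi g_B(z)$ and
$v_\pi=\|\int\pi BB^T\|$. If $\pi\le e^I$ with $1\le I\le N$, then for
$j\ge1$ and $x>0$
\begin{align}
\Big(\iint\pi\pi\,q^j\Big)^{1/j}&\le C\big(I/N+\sqrt{j/N}\big),\label{pair}\\
Q(|X_\pi|>x)&\le C\exp(-cx^{2/k}N/I),\label{tail}\\
Q(|X_\pi|>x)&\le2\exp(-x^2/(2v_\pi)).\label{subg}
\end{align}
Here (\ref{tail}) is asserted for the tree parity machine with any number
$k\ge1$ of branches. For other teachers of rank $k$ it is asserted when
$I\ge N^{1/2+\gamma}$ for a fixed $\gamma>0$.

The first two bounds use spherical harmonics in the manner of \cite{Kla}. On a
product of spheres, a function $Y$ of total harmonic degree $\ell$ satisfies
$\|Y\|_r\le(r-1)^{\ell/2}\|Y\|_2$ for $r\ge2$ (\cite{Bec} and tensorization).
By H\"older's inequality with $r=2+I/\ell$, the component of $\pi$ of degree
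$\ell\ge1$ obeys
\begin{equation}
\|\pi_\ell\|_2^2\le\big(e^2(1+I/\ell)\big)^\ell. \label{level}
\end{equation}
By the Funk--Hecke formula, the kernel $(u^Tu')^j$ on one sphere has nonzero
eigenvalues only in the degrees $\ell\le j$ with $j-\ell$ even. They are
\[
\frac{j!\,\Gamma(N/2)}{2^j\,(\frac{j-\ell}2)!\,\Gamma(\frac{N+j+\ell}2)}
\le\binom j\ell\Big(\frac\ell N\Big)^\ell\Big(\frac jN\Big)^{(j-\ell)/2}.
\]
For even $j$, apply (\ref{level}) to the marginals of the columns of $B$ and
sum over $\ell$. This bounds each entry of $B^TB'$ as in (\ref{pair}), and
(\ref{pair}) follows.

For the parity machine, the kernel $\sign(u^Tu')$ has Hilbert--Schmidt norm
one and annihilates even degrees. The harmonics of degree $\ell$ have dimension
at least $(N/2\ell)^\ell$, and the dimension increases with $\ell$. So the
product kernel annihilates total degrees below $k$, and its eigenvalues in
total degree $\ell$ or more are at most $(2\ell/N)^{\ell/2}$ in modulus. Fix
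$\tau$ and suppose that $\{X_\pi>x\}$ has probability $e^{-\kappa}$. Let
$\bar\kappa=\max(\kappa,1)$, and apply (\ref{level}) to $\pi$ and to the
conditional law of the directions $\xi_l/|\xi_l|$ on this event. For a small
$c>0$ we obtain
\[
x\le\sum_{k\le\ell\le cN}
 \Big(\frac{C(\ell+I)(\ell+\bar\kappa)}{\ell N}\Big)^{\ell/2}
 +e^{I+\bar\kappa-c'N}.
\]
This is at most $C(I\bar\kappa/N)^{k/2}$ when $I\bar\kappa/N$ is below a small
constant. Otherwise the same bound follows from $x\le1$. This proves
(\ref{tail}).

For a general teacher, draw $m=N^k$ teachers from $\pi$, and let $\hat X$ be
the empirical mean of their functions $g_B$. By (\ref{pair}) with $j=I^2/N$,
all their pairwise overlaps are at most $q_0=CI/N$, except with probability
$N^{-k}$. For such a sample and even $r$, write $\E_Q\hat X^r$ as an average
over $r$-tuples, and put $\omega=(Crq_0)^{k/2}$. A tuple in which exactly $b$
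positions carry repeated indices contributes at most $\omega^{r-b}$ by
(\ref{split}). The fraction of these tuples is at most
$2^r(r/m)^{b/2}\le2^r\omega^b$. Hence $\|\hat X\|_r\le C\omega$. As $X_\pi$ is
the mean of $\hat X$ and $|\hat X|\le1$, we get
$\|X_\pi\|_r\le C(rI/N)^{k/2}$, which again gives (\ref{tail}).

For (\ref{subg}) we use the geometric Brascamp--Lieb inequality \cite{Bar}. If
orthogonal projections $\Pi_i$ and weights $c_i>0$ satisfy
$\sum c_i\Pi_i\preceq\mathbf 1$, it states that
$\E\prod h_i(\Pi_i\xi)^{c_i}\le\prod(\E h_i(\Pi_i\xi))^{c_i}$ for $h_i\ge0$.
Approximate $\pi$ by empirical measures, and take the projections $BB^T$, the
weights $\pi/v_\pi$ and the functions $e^{\lambda v_\pi\sigma}$. Hoeffding's
lemma then gives $\E_Qe^{\lambda X_\pi}\le e^{\lambda^2v_\pi/2}$, as required.

\bigskip
We can now bound the knowledge of a student. Theorems 1 and 3 will be treated
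together, with $\delta=0$ in Theorem 1 and with $s\le2N^{1+\gamma}$ bits. Let
$D$ be the least even integer above $N^{\delta+2\gamma}$ and set
\begin{equation}
A=N^{2\gamma},\qquad I=A^7I_0,\qquad
I_0=\begin{cases}D&\mbox{in Theorem 1,}\\
\sqrt{ND}&\mbox{in Theorem 3.}\end{cases}
\end{equation}
For small $\gamma$, the assumptions on $n$ give $I\ll N$ and
\begin{equation}
nA(I/N)^{k-1}=o(I). \label{par}
\end{equation}
They also give $n(I/N)^{k-1}\to0$ in Theorem 1, and
$n(I/N)^k\le N^{\delta-2\epsilon/3}$ in Theorem 3.

For $0\le a<b\le n$ consider the likelihood ratio of a transition,
\[
\lambda_{ab}=P_B(S_b|S_a)/Q(S_b|S_a).
\]
A run is \emph{alive} at time $t$ if $\lambda_{ab}\le e^I$ for all $a<b\le t$.
Stopping a learner once it knows too much is a device of Raz \cite{Raz}. We
shall prove that
\begin{equation}
P(\mbox{not alive at time }n)\le n^2e^{-D}. \label{alive}
\end{equation}

Fix $a$, let $V_t=(S_{\min(a,t)},S_t)$, and define
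\[
w_t(V,B)=P_B(V_t=V,\mbox{ alive at time }t)/Q(V_t=V).
\]
Let $w_t^-$ be the same ratio for runs alive at time $t-1$. We regard these as
random functions of $B$ under $Q$. By the Markov property of the states,
\begin{equation}
w_t\le e^{2I},\qquad w_t\le w_t^-,\qquad
w_{t+1}^-=\E_Q\big[w_t\,(1+g_B(z_{t+1}))\,\big|\,V_{t+1}\big]. \label{rec}
\end{equation}
The mass $\int w_t$ has mean at most one. Either it is below $e^{-I}$, or
normalizing $w_t$ gives a density bounded by $e^{3I}$. In the setting of
Theorem 3, (\ref{pair}) therefore yields, for even $d$ with
$N^{\delta+\gamma}\le d\le CD$,
\begin{equation}
\E_Q\Big[\binom nd\iint w_tw_t\,\rho^d\Big]^{1/2}
\le\Big(\frac{Cn(I/N)^k}d\Big)^{d/2}+n^{d/2}e^{-I}\le N^{-\epsilon d/5}.
\label{rem}
\end{equation}

The first step towards (\ref{alive}) is that a living run cannot point in the
direction of the teacher. For any unit vector $u$ depending on $V_b$, and any
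$l$, we claim
\begin{equation}
P\big(\mbox{alive at time }b-1,\ N(u^TB_l)^2>CI_0\big)\le e^{-2D}.
\label{point}
\end{equation}
The bound on $w_t$ alone would give this only with $I$ in place of $I_0$.

In Theorem 1, let $\bar w_t(B_l)$ be the integral of $w_t$ over the other
branches. For fixed $V_t$ and $B_l$, apply (\ref{tail}) to these $k-1$
branches. It shows that the integral of $w_tg_B(z_{t+1})$ over them, which has
mean zero, has variance at most $C(I/N)^{k-1}\bar w_t^2+e^{-2I}$. By
(\ref{rec}) and Jensen's inequality,
\[
\E_Q\int(\bar w_b^-)^2\le\big(1+C(I/N)^{k-1}\big)^n(1+ne^{-2I})\le2 .
\]
The set $\{N(u^TB_l)^2>CD\}$ has measure at most $2e^{-CD/2}$, so the
Cauchy--Schwarz inequality gives (\ref{point}).

In Theorem 3, let $d$ be the least even integer above $10D/\epsilon$ and put
\[
Y_m(w)^2=\iint w(B)w(B')\,(B_l^TB_l')^D\sum_{j=0}^d\binom mj\rho^j .
\]
The kernel is positive semidefinite, so $Y_m$ is convex. It is also pointwise
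nonnegative: for $-1\le\rho<0$ and even $d$, the truncated binomial series is
at least $(1+\rho)^m$. Hence $Y_m$ is increasing on nonnegative functions.
Averaging $Y_m(w(1+g))^2$ over an example from $Q$ multiplies the kernel by
$1+\rho$. By Pascal's rule the result is at most
$Y_{m+1}(w)^2+\binom md\iint ww\rho^d$. So (\ref{rec}) and (\ref{rem}) give
\[
\E_QY_0(w_b^-)\le Y_b(1)+nN^{-2D}.
\]
Moreover $n(CD/N)^{k/2}\le D$, whence
\[
Y_b(1)^2\le\sum_{j\le d}\frac{n^j}{j!}\Big(\frac{CD}N\Big)^{(D+kj)/2}
\le e^D\Big(\frac{CD}N\Big)^{D/2}.
\]
Finally $Y_0(w)$ is the norm of the tensor $\int wB_l^{\otimes D}$, so it
dominates $\int w\,(u^TB_l)^D$. Markov's inequality gives (\ref{point}).

The second step is an entropy balance. Fix $a<b$ and let $\mathcal E$ be the
event that the run is alive at time $b-1$ and $\lambda_{ab}>e^I$. To prove
(\ref{alive}) it suffices to exclude $P(\mathcal E)\ge e^{-D}$. Suppose this
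holds, and let $P'$, $\E'$ refer to $P$ conditioned on $\mathcal E$. Then the
relative entropy $\KL(P'\|P)$ is at most $D$. For $a\le t<b$, let $\pi_t$ be
the density of $B$ and $\mu_t$ the law of $z_{t+1}$, both under $P'$ given
$(S_t,S_b)$. Summing over these $t$, define
\begin{gather*}
\kappa=\sum_t\E'\KL(\mu_t\|Q),\qquad \chi=\sum_t\E'\int X_{\pi_t}\,d\mu_t,\\
\kappa'=\sum_t\E'\KL\big(P'(z_{t+1}|S_t,S_b,B)\,\|\,P_B\big).
\end{gather*}
These quantities satisfy
\begin{align}
\kappa&\ge-\E'\log Q(S_b|S_a),\label{e1}\\
\kappa'&\le D+\min\big(s,\,-\E'\log P_B(S_b|S_a)\big),\label{e2}\\
\kappa&\le\kappa'+\chi.\label{e3}
\end{align}

For (\ref{e1}), draw $(S_a,S_b)$ from $P'$ and run the student from $S_a$ on
examples drawn successively from the laws $\mu_t$. By induction each pair
$(S_t,S_b)$ has its law under $P'$, so the run ends in the prescribed state
$S_b$. The law of these examples has mean relative entropy $\kappa$ from $Q$,
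and it is supported on an event of $Q$-probability $Q(S_b|S_a)$.

For (\ref{e2}), let $Z=(z_{a+1},\dots,z_b)$. By the chain rule and convexity,
$\kappa'\le\E'\KL(P'(Z|S_a,S_b,B)\|P_B)$. The right side equals each of
\begin{gather*}
\E'\KL\big(P'(Z|S_a,S_b,B)\|P(Z|S_a,S_b,B)\big)-\E'\log P_B(S_b|S_a),\\
\E'\KL\big(P'(Z|S_a,B)\|P(Z|S_a,B)\big)-\E'\log P'(S_b|S_a,B).
\end{gather*}
Both relative entropies are at most $D$, and the last term is an entropy of
$S_b$, which is at most $s$.

For (\ref{e3}), the $t$-th term of $\kappa-\kappa'$ is
\[
\E'\log\frac{\pi_t(B)\,\mu_t(z_{t+1})\,(1+g_B(z_{t+1}))}
            {P'(B,z_{t+1}|S_t,S_b)} .
\]
By Jensen's inequality it is at most $\E'\log(1+\int X_{\pi_t}d\mu_t)$.

Since $\lambda_{ab}>e^I$ on $\mathcal E$, (\ref{e1})--(\ref{e3}) combine to
\begin{equation}
I\le D+\chi,\qquad \kappa\le D+s+\chi. \label{balance}
\end{equation}
To bound $\chi$, use the pair $V=(S_t,S_b)$ in (\ref{rec}) and (\ref{point}).
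The former gives $\pi_t\le2e^{2I+D}Q(V)/P'(V)$. In the latter let $u$ be a top
eigenvector of $\int\pi_tB_lB_l^T$. Markov's inequality then shows that,
outside a set of pairs of $P'$-probability $CNe^{-D}$,
\begin{equation}
\pi_t\le e^{3I},\qquad v_{\pi_t}\le CI/(A^7N). \label{good}
\end{equation}
Put $p=AN/I$. Under (\ref{good}), the exponent in (\ref{tail}) exceeds $2px$
for $x\le A^{-4}$, because $2/k\le2/3$. The exponent in (\ref{subg}) exceeds
$2px$ for $x\ge A^{-4}$. So for all $x>0$
\[
Q(|X_{\pi_t}|>x)\le C\exp(-px-cx^{2/k}N/I).
\]
As $X_{\pi_t}$ has mean zero under $Q$,
\[
\E_Qe^{pX_{\pi_t}}\le1+\int_0^\infty p^2xe^{px}Q(|X_{\pi_t}|>x)\,dx
\le1+Cp^2(I/N)^k .
\]
Now apply $p\int X\,d\mu\le\KL(\mu\|Q)+\log\E_Qe^{pX}$ for each $t$, and
$|X|\le1$ on the exceptional pairs. With (\ref{par}) we find
\[
\chi\le\kappa/p+CnA(I/N)^{k-1}+CnNe^{-D}=\kappa/p+o(I).
\]
But $p\to\infty$, $(D+s)/p=o(I)$ and $D=o(I)$. So (\ref{balance}) gives first
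$\chi\le o(I)$ and then $I\le o(I)$. This contradiction proves (\ref{alive}).

Theorem 1 follows at once. Take $a=0$ in the definition of $w_t$, as we shall
do from now on. Then (\ref{alive}) and (\ref{tail}) give
\[
|\E\phi\tau|\le n^2e^{-D}+\E_Q\Big|\int w_ng_B(z)\Big|
\le n^2e^{-D}+C(I/N)^{k/2}+e^{-I}\to0 .
\]

\bigskip
To pass from one student to an average, count the test example as $z_{n+1}$ and
write $g_t=g_B(z_t)$. Let $d$ now be the least even integer above
$N^{\delta+\gamma}$, and let $e_j$ be the elementary symmetric polynomials.
Group the terms of the likelihood which have more than $d$ factors according
to their last $d+1$ factors. This gives the identity
\begin{equation}
\prod_{t=1}^{n+1}(1+g_t)=\sum_{j=0}^de_j(g_1,\dots,g_{n+1})
+\sum_{t=1}^{n+1}\Big[\prod_{t'<t}(1+g_{t'})\Big]\,
 g_t\,e_d(g_{t+1},\dots,g_{n+1}). \label{duh}
\end{equation}
Put $L_j=\int e_j(g_1,\dots,g_{n+1})$ and $L=\sum_{j\le d}L_j$. This is the
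likelihood ratio truncated to terms involving at most $d$ examples \cite{Bre}.
It does not depend on the student.

Multiply (\ref{duh}) by any $\Phi(S_n,z_{n+1})\in[-1,1]$, and average over $B$
and $Q$. In the $t$-th remainder the first $t-1$ examples have the law $P_B$,
and they enter only through $S_{t-1}$. Runs which are not alive at that time
contribute at most $n^d\cdot n^2e^{-D}$. The others contribute
\[
\E_Q\Big[\Phi\int w_{t-1}\,g_t\,e_d(g_{t+1},\dots,g_{n+1})\Big].
\]
Products over different sets of examples are orthogonal under $Q$. So given
$S_{t-1}$, the integral has mean square at most
$\binom nd\iint w_{t-1}w_{t-1}\rho^d$, and (\ref{rem}) applies. Since
$D\gg d\log N$, we conclude that
\begin{equation}
|\E\Phi-\E_Q\Phi L|\le N^{-\epsilon d/6} \label{poly}
\end{equation}
for every student with $2N^{1+\gamma}$ bits. The total weight is at most $e^d$,
so this error remains negligible after multiplication by $W^2$.

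Now take $\Phi=\phi_i\tau$ and sum over the ensemble. We have $\E_QF\tau=0$ and
\[
\E_Q(L-1)^2=\sum_{j=1}^d\binom{n+1}j\iint\rho^j
\le\sum_{j=1}^d\Big(\frac{Cnj^{k/2-1}}{N^{k/2}}\Big)^j\le N^{-\epsilon/2}.
\]
The Cauchy--Schwarz inequality gives (\ref{main}). By Jensen's inequality this
bound survives averaging over the seeds.

For $\delta=0$ we must still compare $\E_QF^2$ with $\E F^2$. For fixed inputs,
$L_j$ is a multilinear form of degree $j$ in the labels. Its coefficients are
distributed as $\Gamma_j=\int\prod_{t\le j}\sigma(B^T\xi^t)$, with independent
inputs $\xi^t$. Write $\E\Gamma_j^d$ as an integral over $d$ independent
teachers and apply (\ref{split}) to each input. Their largest overlap has
$i$-th moment at most $d^2(Ci/N)^{i/2}$, so
$\|\Gamma_j\|_d\le(Cd^4/N)^{kj/4}$ for $j\le d$. By Bonami's inequality
\cite{Odo}, the $L^d$ norm of a form of degree $j$ in fair signs is at most
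$d^{j/2}$ times its $L^2$ norm. With Minkowski's inequality we obtain, under
$Q$ and for small $\gamma$,
\[
\|L-1\|_d\le\sum_{j=1}^d\big(Cnd^{2k+1}N^{-k/2}\big)^{j/2}\le N^{-\epsilon/5}.
\]
Thus $\E_Q(1/2-L)_+\le(2N^{-\epsilon/5})^d$. A product $\phi_i\phi_j$ is the
output of a student with $2N^{1+\gamma}$ bits, so (\ref{poly}) yields
\[
\E F^2=\E_QF^2L+o(1)\ge\tfrac12\E_QF^2-o(1).
\]
Together with (\ref{main}) this gives
$\E(F-\tau)^2=1-2\E F\tau+\E F^2\ge1-o(1)$, and Theorem 3 is proved.

\bigskip
Other ways of combining students are partly covered by these results. Up to
$N^{o(1)}$ students with $N^{1+o(1)}$ bits form a single student, so Theorem 1
applies to them with any interaction and any readout. For the same reason
Theorem 3 allows a readout which is a polynomial of degree $N^{o(1)}$ in the
outputs of such students, with $W$ the sum of its absolute coefficients.

We have not proved a lower bound for the sign of a large average. Such a bound
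would include an average-case lower bound for majority circuits of depth two
acting on the data. For $\delta>0$ we have not removed the condition on
$\E_QF^2$, and for $\delta>k/(k+2)$ we have no matching construction. Also the
students of Theorem 2 are designed for the vote, and we make no claim that
independent runs of gradient descent do as well.

So for the parity machine, unlike the perceptron ensembles of \cite{Urb},
independent online students can together generalize long before any single
student with nearly linear memory. The gain from averaging has a definite
limit, however. Polynomially many students lower the exponent from $k-1$ to
$k/2$ and no further. In the sense of Theorem 3, a training set of size $O(N)$
requires total weight $\exp(N^{1-o(1)})$. It would be interesting to know how
the exponent moves from $k-1$ to $k/2$ as $\log K/\log N$ increases.

\end{document}
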